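# A Short Proof of Convergence for Single-Point Zeroth-Order Gradient Tracking with a Non-Convex Stochastic Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient tracking can be run with one noisy function value per agent and iteration. The main theorem of Mhanna and Assaad states that this method reaches consensus and drives the gradient of a non-convex objective to zero almost surely. We give a short, self-contained proof. Its key is a Moreau envelope of the squared gradient norm, whose expected increase is controlled by the terms of the ordinary descent inequality. One elementary supermartingale lemma then yields every conclusion, with no noise series, subsequences or excursion intervals. The same inequalities recover their rate bound, with constants that are no larger.

## 1 Introduction

A network of $n$ agents, each communicating only with its neighbors, seeks to solve

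$$
\min_{x\in\mathbb R^d}\ \mathcal F(x)=\frac1n\sum_{i=1}^nF_i(x),\qquad F_i(x)=\mathbb E_{\xi\sim D_i}f_i(x,\xi).
$$

The functions may be non-convex. At each iteration, agent $i$ sees a single value of $f_i$, corrupted by additive noise.

Mhanna and Assaad (2024), cited below as [MA], proposed the algorithm 1P-DSGT-NC for this problem. Their Theorem 3.7 asserts almost sure convergence, and their Theorem 4.1 gives a rate. We prove both, under the same numbers.

### 1.1 Related Work

**One-Point Estimates and Gradient Tracking:** The estimator is of the type used by Flaxman et al. (2005). Our Taylor expansion of its mean follows Li and Assaad (2021) and [MA]. The contraction of disagreement is standard in gradient tracking (Qu and Li, 2018), as is polarization of the inner product in the descent inequality (Lian et al., 2017).

**Last-Iterate Convergence:** A descent inequality gives a finite weighted sum of squared gradient norms. By itself, this only shows that their lower limit is zero. Bertsekas and Tsitsiklis (2000) obtain the full limit by studying intervals on which the gradient is large. The simplest general route we know is that of Orabona (2020), restated by Liu and Yuan (2022). It first proves that the accumulated noise converges, and then applies a deterministic lemma that excludes repeated excursions. Li and Milzarek (2022) use the same two stages.

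**Lyapunov Functions:** Bottou (1998) and Bottou et al. (2018) instead expand the squared gradient norm along the iteration. This requires extra regularity, such as a Lipschitz derivative of $\|\nabla\mathcal F\|^2$, which is unavailable here. We follow their plan with a Moreau envelope of that function. Envelopes have served as Lyapunov functions before: Davis and Drusvyatskiy (2019) use that of the objective, and Chen et al. (2020) that of a squared norm. From the former we borrow the device of reusing the previous minimizer. We are not aware of an earlier use of the envelope of $\|\nabla\mathcal F\|^2$ for this purpose.

### 1.2 Challenges and Contribution

Two steps of the argument in [MA] need repair. First, a conditional second-moment bound on the estimator is used as a uniform pathwise bound, which fails under Gaussian query noise. Second, a lower bound on the gradient, obtained along a subsequence, is summed over all indices. Our proof needs neither step. It simplifies the analysis in three places:

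- **Consensus.** One scalar inequality replaces the expansion of the tracker in powers of the mixing matrix and the subsequent double sums.
- **Descent.** One conditional inequality serves both theorems.
- **Last iterate.** Expanding one square replaces both the convergence proof for the noise series and the excursion argument.

The only limit theorem we quote from probability is Doob's: a supermartingale bounded below by a constant converges almost surely to a finite limit.

### 1.3 Notation

Points of $\mathbb R^d$ are rows, $\mathbf 1$ is the column of $n$ ones, and $\|\cdot\|$ is the Euclidean or Frobenius norm. For $\omega\in\mathbb R^{n\times d}$, write $\bar\omega=\frac1n\mathbf 1^T\omega$ for its mean row and $\tilde\omega=\omega-\mathbf 1\bar\omega$ for its disagreement.

### 1.4 Problem Assumptions

We work in the setting of [MA]. Remark 3.8 lists the conventions that we have made explicit.

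**Assumption 1.1** (the local functions). Each $f_i(\cdot,\xi)$ is $L_\xi$-Lipschitz, where $L_\xi$ and $f_i(0,\xi)$ are square integrable under $D_i$.

**Assumption 1.2** (the objective function). Each $F_i$ is $C^2$ with $\|\nabla^2F_i\|\le\sigma_1$, and $\mathcal F^*=\inf\mathcal F>-\infty$. We let $L>0$ be a common Lipschitz constant of the $\nabla F_i$, for instance $\sigma_1$.

**Assumption 1.3** (the additive noise). Given the past and the query point, the noise on a query has mean zero and variance at most $\sigma_2$.

**Assumption 1.4** (the graph). The mixing matrix $W$ is symmetric, nonnegative and doubly stochastic. Its diagonal is positive and its graph is connected.

By the Perron–Frobenius theorem, $1$ is a simple eigenvalue of $W$ and all others lie in $(-1,1)$. Thus $W-\frac1n\mathbf 1\mathbf 1^T$ has spectral norm $\rho_w<1$. Since $\widetilde{W\omega}=(W-\frac1n\mathbf 1\mathbf 1^T)\tilde\omega$ and $\omega\mapsto\tilde\omega$ is an orthogonal projection,

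$$
\|\widetilde{W\omega}\|\le\rho_w\|\tilde\omega\|,\qquad\|\tilde\omega\|\le\|\omega\|.\tag{1}
$$

## 2 Algorithm Description

At iteration $k$, agent $i$ draws a direction $z_{i,k}$ and forms

$$
g_{i,k}=z_{i,k}\big(f_i(x_{i,k}+\gamma_kz_{i,k},\xi_{i,k})+\zeta_{i,k}\big),
$$

where $\xi_{i,k}\sim D_i$ and $\zeta_{i,k}$ is the query noise. Stack the agents' decision variables, trackers and estimates as the rows of $\mathbf x_k,\mathbf y_k,\mathbf g_k$. From any fixed $\mathbf x_0$, with $\mathbf y_0=\mathbf g_0$, 1P-DSGT-NC iterates

$$
\mathbf x_{k+1}=W(\mathbf x_k-\eta_k\mathbf y_k),\qquad
\mathbf y_{k+1}=W\mathbf y_k+\mathbf g_{k+1}-\mathbf g_k.
$$

Averaging the rows gives $\bar y_k=\bar g_k$ by induction. Together with (1), this yields

$$
\bar x_{k+1}=\bar x_k-\eta_k\bar g_k,\tag{2}
$$

$$
\|\tilde{\mathbf x}_{k+1}\|\le\rho_w\|\tilde{\mathbf x}_k\|+\rho_w\eta_k\|\tilde{\mathbf y}_k\|,\tag{3}
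$$

$$
\|\tilde{\mathbf y}_{k+1}\|\le\rho_w\|\tilde{\mathbf y}_k\|+\|\mathbf g_{k+1}\|+\|\mathbf g_k\|.\tag{4}
$$

Let $\mathcal H_k$ be the $\sigma$-algebra generated by all samples drawn before iteration $k$, and put $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal H_k]$. Then $\mathbf x_k$ is $\mathcal H_k$-measurable. Samples are fresh: $z_{i,k}$, $\xi_{i,k}$ and $\mathcal H_k$ are independent.

## 3 Convergence Result

Two further assumptions concern the parameters of the algorithm. All six are in force from here on.

**Assumption 3.1** (the step sizes). The positive sequences $\eta_k,\gamma_k$ decrease to zero, and

$$
\sum_k\eta_k\gamma_k=\infty,\qquad\sum_k\eta_k\gamma_k^3<\infty,\qquad\sum_k\eta_k^2<\infty.
$$

**Assumption 3.2** (the random perturbation). The coordinates of $z_{i,k}$ are i.i.d. with mean zero and variance $\sigma_3>0$, and $\|z_{i,k}\|\le\sigma_4$.

Define

$$
\alpha_k=\sigma_3\eta_k\gamma_k,\qquad
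m_k=\frac{\mathbb E_k\bar g_k}{\sigma_3\gamma_k},\qquad
v_k=\nabla\mathcal F(\bar x_k),\qquad
\delta_k=\mathcal F(\bar x_k)-\mathcal F^*.
$$

The conditional mean of the step in (2) is $-\alpha_km_k$. The first statement compares $m_k$ with the true gradient $v_k$.

**Proposition 3.3.** *All $\mathbf x_k,\mathbf y_k,\mathbf g_k$ are square integrable. For a constant $C$ independent of $k$,*

$$
\mathbb E_k\|\mathbf g_k\|^2\le C(1+\|\mathbf x_k\|^2).\tag{5}
$$

*Moreover, with $B=\sigma_1^2\sigma_4^6/(2\sigma_3^2)$,*

$$
\|m_k-v_k\|^2\le B\gamma_k^2+\frac{2L^2}{n}\|\tilde{\mathbf x}_k\|^2.\tag{6}
$$

The proof is in Appendix A. The next two lemmas are classical.

**Lemma 3.4** (Robbins and Siegmund, 1971). *Let $V_k,U_k,R_k$ be nonnegative, integrable and $\mathcal H_k$-measurable. Suppose $\mathbb E_kV_{k+1}\le V_k-U_k+R_k$ and $\sum_kR_k<\infty$ almost surely. Then, almost surely, $V_k$ has a finite limit and $\sum_kU_k<\infty$.*

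**Lemma 3.5.** *If nonnegative numbers satisfy $u_{k+1}\le\rho u_k+w_k$ with $0\le\rho<1$, then for every $K$,*

$$
\sum_{k=0}^Ku_k^2\le\frac{u_0^2}{1-\rho}+\frac1{(1-\rho)^2}\sum_{k=0}^Kw_k^2.
$$

Descent will give $\sum_k\alpha_k\|v_k\|^2<\infty$. If $\|v_k\|^2$ had a limit, that limit would have to be zero. We would like to obtain one from Lemma 3.4, but $\|\nabla\mathcal F\|^2$ is not smooth enough for a second-order expansion. We therefore replace it by

$$
\Phi(x)=\min_{p\in\mathbb R^d}\Big\{\|\nabla\mathcal F(p)\|^2+L^2\|x-p\|^2\Big\}.
$$

This function has the same size, and it admits the upper expansion we need.

**Lemma 3.6.** *For every $x\in\mathbb R^d$ and every square-integrable random vector $u$,*

$$
\tfrac12\|\nabla\mathcal F(x)\|^2\le\Phi(x)\le\|\nabla\mathcal F(x)\|^2,\tag{7}
$$

$$
\mathbb E\,\Phi(x-u)\le\Phi(x)+2L\|\nabla\mathcal F(x)\|\,\|\mathbb Eu\|+L^2\,\mathbb E\|u\|^2.\tag{8}
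$$

The three lemmas are proved in Appendix B.2.

**Theorem 3.7.** *Suppose $\sup_k\|\mathbf x_k\|<\infty$ almost surely. Then, almost surely,*

$$
\sum_k\|\mathbf x_k-\mathbf 1\bar x_k\|^2<\infty,\qquad
\sum_k\eta_k\gamma_k\|\nabla\mathcal F(\bar x_k)\|^2<\infty,\qquad
\lim_{k\to\infty}\|\nabla\mathcal F(\bar x_k)\|=0.
$$

*In particular, the consensus error tends to zero.*

The proof is in Appendix B.1.

**Remark 3.8.** In [MA], boundedness is written as "$\|\mathbf x_k\|<\infty$ almost surely" and is used uniformly in $k$ (their Lemma 3.4). We allow the bound to depend on the sample path. We have also stated the following conditions, which their proof uses without listing them:

- centered perturbations, fresh samples and the conditional form of the noise moments (their Appendix A);
- the second moments in Assumption 1.1 (their Appendix A.1);
- the validity of $L$ for each $\nabla F_i$ (their Lemma 3.5).

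## 4 Convergence Rate

The rate in [MA] is expressed through deterministic constants $\bar M$ and $G^2$ that bound $\|\bar g_k\|^2$ and $\|\tilde{\mathbf y}_k\|^2$ pathwise. We need these bounds only in expectation:

$$
\mathbb E\|\bar g_k\|^2\le\bar M,\qquad\mathbb E\|\tilde{\mathbf y}_k\|^2\le G^2\qquad\text{for all }k.\tag{9}
$$

Such constants exist whenever $\sup_k\mathbb E\|\mathbf x_k\|^2<\infty$, and so under any deterministic bound on the iterates. Indeed, $M=\sup_k\mathbb E\|\mathbf g_k\|^2$ is then finite by (5), and $\bar M=M/n$ works. Minkowski's inequality and induction in (4) allow $G=2\sqrt M/(1-\rho_w)$.

For step sizes $\eta_k=\eta_0(1+k)^{-\upsilon_1}$ and $\gamma_k=\gamma_0(1+k)^{-\upsilon_2}$, set

$$
\begin{aligned}
A_1&=\frac{2\delta_0}{\sigma_3\eta_0\gamma_0}+\frac{2L^2\|\tilde{\mathbf x}_0\|^2}{n(1-\rho_w)},
&A_2&=B\gamma_0^2(\upsilon_1+3\upsilon_2),\\
A_3&=\frac{2L\bar M\eta_0\upsilon_1}{\sigma_3\gamma_0},
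&A_4&=\frac{6L^2G^2\eta_0^2\rho_w^2\upsilon_1}{n(1-\rho_w)^2}.
\end{aligned}
$$

**Theorem 4.1.** *Suppose (9) holds, $\upsilon_1>\frac12$, and $\upsilon_1+\upsilon_2<1<\upsilon_1+3\upsilon_2$. Then for every $K\ge0$,*

$$
\frac{\sum_{k=0}^K\eta_k\gamma_k\,\mathbb E\|\nabla\mathcal F(\bar x_k)\|^2}{\sum_{k=0}^K\eta_k\gamma_k}
\le\frac{1-\upsilon_1-\upsilon_2}{(K+2)^{1-\upsilon_1-\upsilon_2}-1}
\left(A_1+\frac{A_2}{\upsilon_1+3\upsilon_2-1}+\frac{A_3}{2\upsilon_1-1}+\frac{A_4}{3\upsilon_1-1}\right).
$$

The proof is in Appendix C.

The constants $A_2$ and $A_3$ are those of [MA]. Their $A_1$ and $A_4$ follow from ours through

$$
\frac1{1-\rho_w}\le\frac2{1-\rho_w^2},\qquad
\frac1{(1-\rho_w)^2}\le\frac{2(1+\rho_w^2)}{(1-\rho_w^2)^2}.
$$

Theorem 4.1 therefore contains their bound. As in [MA], the choice $\upsilon_1=\frac12+\frac\epsilon2$, $\upsilon_2=\frac16+\frac\epsilon2$ gives $O(K^{-1/3+\epsilon})$ for $0<\epsilon<\frac13$.

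## 5 Conclusion

The almost sure convergence of 1P-DSGT-NC follows from three applications of one supermartingale lemma: to the accumulated squared steps, to the objective, and to an envelope of the squared gradient norm. Taking expectations in the second gives the rate. The envelope argument needs no regularity beyond a Lipschitz gradient.

## References

- Bertsekas, D. P. and Tsitsiklis, J. N. (2000). Gradient convergence in gradient methods with errors. *SIAM J. Optim.*, 10(3):627–642.
- Bottou, L. (1998). Online algorithms and stochastic approximations. In *Online Learning and Neural Networks*. Cambridge University Press.
- Bottou, L., Curtis, F. E., and Nocedal, J. (2018). Optimization methods for large-scale machine learning. *SIAM Review*, 60(2).
- Chen, Z., Maguluri, S. T., Shakkottai, S., and Shanmugam, K. (2020). Finite-sample analysis of stochastic approximation using smooth convex envelopes. arXiv:2002.00874.
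- Davis, D. and Drusvyatskiy, D. (2019). Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 29(1).
- Flaxman, A. D., Kalai, A. T., and McMahan, H. B. (2005). Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*.
- Li, W. and Assaad, M. (2021). Distributed stochastic optimization in networks with low informational exchange. *IEEE Trans. Inf. Theory*.
- Li, X. and Milzarek, A. (2022). A unified convergence theorem for stochastic optimization methods. arXiv:2206.03907.
- Lian, X., Zhang, C., Zhang, H., Hsieh, C.-J., Zhang, W., and Liu, J. (2017). Can decentralized algorithms outperform centralized algorithms? A case study for decentralized parallel stochastic gradient descent. *NeurIPS*.
- Liu, J. and Yuan, Y. (2022). On almost sure convergence rates of stochastic gradient methods. *COLT*. arXiv:2202.04295.
- [MA] Mhanna, E. and Assaad, M. (2024). Single point-based distributed zeroth-order optimization with a non-convex stochastic objective function. arXiv:2410.05942.
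- Orabona, F. (2020). Almost sure convergence of SGD on smooth non-convex functions. Blog post, parameterfree.com.
- Qu, G. and Li, N. (2018). Harnessing smoothness to accelerate distributed optimization. *IEEE Trans. Control Netw. Syst.*, 5(3).
- Robbins, H. and Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*. Academic Press.

## A Estimated Gradient

We prove Proposition 3.3. Lipschitz continuity gives

$$
\|g_{i,k}\|\le\sigma_4\Big(|f_i(0,\xi_{i,k})|+L_{\xi_{i,k}}\big(\|x_{i,k}\|+\gamma_0\sigma_4\big)+|\zeta_{i,k}|\Big).
$$

Square, apply $\mathbb E_k$ and sum over $i$ to obtain (5). Square integrability follows by induction from (5) and the linear updates.

Averaging out $\xi_{i,k}$ and $\zeta_{i,k}$ gives $\mathbb E_kg_{i,k}=\mathbb E_k[zF_i(x_{i,k}+\gamma_kz)]$, where $z=z_{i,k}$. By Taylor's formula,

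$$
F_i(x_{i,k}+\gamma_kz)=F_i(x_{i,k})+\gamma_k\langle z,\nabla F_i(x_{i,k})\rangle+r,\qquad|r|\le\tfrac12\sigma_1\sigma_4^2\gamma_k^2.
$$

Since $z$ has mean zero and covariance $\sigma_3I$,

$$
\left\|\frac{\mathbb E_kg_{i,k}}{\sigma_3\gamma_k}-\nabla F_i(\bar x_k)\right\|
\le\frac{\sigma_1\sigma_4^3}{2\sigma_3}\gamma_k+L\|x_{i,k}-\bar x_k\|.
$$

The vectors on the left have average $m_k-v_k$. Convexity of $\|\cdot\|^2$ and $(a+b)^2\le2a^2+2b^2$ give (6). ∎

## B Proof of Convergence

### B.1 Proof of Theorem 3.7

Statements about limits and series are meant almost surely. The variables to which we apply Lemma 3.4 are integrable by Proposition 3.3, since $\mathcal F$, $\|\nabla\mathcal F\|^2$ and $\Phi$ grow at most quadratically.

**Step 1: consensus.** By (5) and boundedness of the iterates,

$$
\sum_k\eta_k^2\,\mathbb E_k\|\mathbf g_k\|^2<\infty.\tag{10}
$$

Apply Lemma 3.4 with $V_k=\sum_{j<k}\eta_j^2\|\mathbf g_j\|^2$, $U_k=0$ and $R_k=\eta_k^2\mathbb E_k\|\mathbf g_k\|^2$. It shows that $\eta_k\|\mathbf g_k\|$ is square summable. As $\eta_k$ decreases, (4) gives

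$$
\eta_{k+1}\|\tilde{\mathbf y}_{k+1}\|\le\rho_w\,\eta_k\|\tilde{\mathbf y}_k\|+\eta_{k+1}\|\mathbf g_{k+1}\|+\eta_k\|\mathbf g_k\|.
$$

By Lemma 3.5, $\eta_k\|\tilde{\mathbf y}_k\|$ is square summable. The same lemma applied to (3) gives $\sum_k\|\tilde{\mathbf x}_k\|^2<\infty$.

**Step 2: descent.** From now on, put

$$
U_k=\alpha_k\big(\|v_k\|^2+\|m_k\|^2\big),\qquad
R_k=\alpha_k\|m_k-v_k\|^2+L\eta_k^2\,\mathbb E_k\|\bar g_k\|^2.
$$

By (2) and the $L$-smoothness of $\mathcal F$,

$$
\mathbb E_k[2\delta_{k+1}]\le2\delta_k-2\alpha_k\langle v_k,m_k\rangle+L\eta_k^2\,\mathbb E_k\|\bar g_k\|^2
=2\delta_k-U_k+R_k.\tag{11}
$$

The first term of $R_k$ is summable by (6), Step 1 and Assumption 3.1. The second is summable by (10). Lemma 3.4 gives $\sum_kU_k<\infty$, and hence $\sum_k\eta_k\gamma_k\|v_k\|^2<\infty$.

**Step 3: the last iterate.** Apply (8) conditionally on $\mathcal H_k$, with $x=\bar x_k$ and $u=\eta_k\bar g_k$:

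$$
\begin{aligned}
\mathbb E_k\Phi(\bar x_{k+1})
&\le\Phi(\bar x_k)+2L\alpha_k\|v_k\|\,\|m_k\|+L^2\eta_k^2\,\mathbb E_k\|\bar g_k\|^2\\
&\le\Phi(\bar x_k)+L(U_k+R_k).
\end{aligned}
$$

By Step 2 and Lemma 3.4, $\Phi(\bar x_k)$ converges. Its limit is zero, because (7) gives $\sum_k\alpha_k\Phi(\bar x_k)\le\sum_kU_k<\infty$ while $\sum_k\alpha_k=\infty$. Finally, $\|v_k\|^2\le2\Phi(\bar x_k)\to0$. ∎

### B.2 Proofs of the Lemmas

**Lemma 3.4.** The process $Y_k=V_k+\sum_{j<k}(U_j-R_j)$ is a supermartingale. For an integer $c\ge1$, stop it at $\tau_c=\inf\{k:\sum_{j\le k}R_j>c\}$. The stopped process is at least $-c$, so it converges by Doob's theorem. Almost surely, $\tau_c=\infty$ for some $c$. Hence $V_k+\sum_{j<k}U_j$ has a finite limit. Both terms are nonnegative and the second is nondecreasing, so each has a finite limit. ∎

**Lemma 3.5.** Convexity of the square gives

$$
u_{k+1}^2\le\Big(\rho u_k+(1-\rho)\frac{w_k}{1-\rho}\Big)^2\le\rho u_k^2+\frac{w_k^2}{1-\rho}.
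$$

Thus $S=\sum_{k\le K}u_k^2$ satisfies $S\le u_0^2+\rho S+(1-\rho)^{-1}\sum_{k\le K}w_k^2$. Solve for $S$. ∎

**Lemma 3.6.** The minimum defining $\Phi$ is attained, by continuity and coercivity in $p$. As an infimum of continuous functions of $x$, $\Phi$ is Borel measurable. Choosing $p=x$ gives the upper bound in (7). Squaring $\|\nabla\mathcal F(x)\|\le\|\nabla\mathcal F(p)\|+L\|x-p\|$ gives the lower bound.

Let $p$ be a minimizer at $x$. Using the same $p$ at $x-u$,

$$
\Phi(x-u)\le\|\nabla\mathcal F(p)\|^2+L^2\|x-p-u\|^2
=\Phi(x)-2L^2\langle x-p,u\rangle+L^2\|u\|^2.
$$

Take expectations and use $L\|x-p\|\le\sqrt{\Phi(x)}\le\|\nabla\mathcal F(x)\|$ to obtain (8). ∎

## C Rate of Convergence

We prove Theorem 4.1. All sums run over $0\le k\le K$. Take expectations in (11) and telescope. Since $\delta_{K+1}\ge0$, (6) and (9) give

$$
\sum\eta_k\gamma_k\mathbb E\|v_k\|^2\le\frac{2\delta_0}{\sigma_3}+B\sum\eta_k\gamma_k^3+\frac{L\bar M}{\sigma_3}\sum\eta_k^2+\frac{2L^2\gamma_0}{n}\sum\eta_k\mathbb E\|\tilde{\mathbf x}_k\|^2.\tag{12}
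$$

By (3) and the monotonicity of $\eta_k$, Lemma 3.5 applies to $u_k=\sqrt{\eta_k}\,\|\tilde{\mathbf x}_k\|$ and $w_k=\rho_w\eta_k^{3/2}\|\tilde{\mathbf y}_k\|$. Taking expectations,

$$
\sum\eta_k\mathbb E\|\tilde{\mathbf x}_k\|^2\le\frac{\eta_0\|\tilde{\mathbf x}_0\|^2}{1-\rho_w}+\frac{\rho_w^2G^2}{(1-\rho_w)^2}\sum\eta_k^3.
$$

For $s>1$, comparison with an integral gives $\sum(1+k)^{-s}\le s/(s-1)$. Use this with $s=\upsilon_1+3\upsilon_2$, $2\upsilon_1$ and $3\upsilon_1$. The right side of (12) is then at most

$$
\eta_0\gamma_0\left(A_1+\frac{A_2}{\upsilon_1+3\upsilon_2-1}+\frac{A_3}{2\upsilon_1-1}+\frac{A_4}{3\upsilon_1-1}\right).
$$

The theorem follows on dividing by

$$
\sum\eta_k\gamma_k\ge\eta_0\gamma_0\int_1^{K+2}t^{-\upsilon_1-\upsilon_2}\,dt
=\eta_0\gamma_0\,\frac{(K+2)^{1-\upsilon_1-\upsilon_2}-1}{1-\upsilon_1-\upsilon_2}.\qquad∎
$$
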